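# An Approximation Theory for JEPA-Based World Models with a Shared Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral theory of JEPA-based world models measures approximation error one action at a time, by the singular values of an action-conditioned co-occurrence matrix. A world model, however, has one encoder for all actions and a predictor of limited gain. We ask how small the JEPA risk can be under these two constraints, and answer up to constant factors for deterministic dynamics. Consider $r\ge2$ actions, latent dimension $k$ and an $L$-Lipschitz predictor, and put $\theta=2\log L/\log r$. For $L>1$, the worst-case optimal risk over large state spaces has order $1/k+(\log k/k)^\theta$. For affine predictors on reversible dynamics there is a threshold at $L=\sqrt r$. The risk stays bounded away from zero below the threshold, has order $1/\log^2k$ at it, and has order $k^{-(1-1/\theta)}$ above it. Almost every large reversible world attains these worst-case rates, although each of its actions alone is easy to model. Above the threshold, near-optimal affine models of such worlds must have effective rank of order $k^{1-1/\theta}$. We also determine, up to an additive constant, the planning horizon that a $k$-bit latent can guarantee.

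## 1 Introduction

A JEPA world model encodes an observation, predicts the encoding of the next one, and plans by iterating the predictor. Cui et al. (2026) showed that its risk, with a spectral uniformity term, is a factorization error for a normalized co-occurrence matrix $\bar M(a)$. They take the tail $\sum_{i>k}\sigma_i^2(a)$ of its singular values as the approximation error in dimension $k$.

That tail is the optimum for a single action with both factors unconstrained. In a world model the same encoder serves every action, and one factor is computed from the other by the predictor. This creates a regress. To predict a feature, the latent must describe that feature after each of the $r$ actions. These descriptions then become targets themselves, which calls for $r^2$ more, and so on. Singular values do not detect the regress: when the actions permute $N$ equally likely states, they all equal one. This leads to our question.

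> *How small can the JEPA risk be in dimension $k$ when one encoder serves $r$ actions and the predictor is $L$-Lipschitz?*

The answer comes from a competition between two exponentials. The number of futures at depth $j$ is $r^j$, while a predictor of gain $L$ lets the encoder store them at amplitude $L^{-j}$. We show that, in a typical world, no other encoding improves on this by more than a constant factor.

We make three contributions.

- We determine the worst-case approximation error for every $L>0$, for both Lipschitz and affine predictors. The upper bounds need no smoothness or spectral decay. The lower bounds hold for almost every large reversible world.
- We prove a trade-off between prediction error and effective rank for affine predictors. It rules out accurate isotropic embeddings in these worlds and fixes the effective rank of every near-optimal model.
- For $L>1$, we show that a rate-optimal model plans with regret $O(1/k)$ up to horizon $\log_r(k/\log k)-O(1)$. No $k$-bit encoder can guarantee more than a constant number of further steps.

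## 2 Related Works

**Theory of JEPA-based world models.** Our risk and planning problem are those of Cui et al. (2026), who build on HaoChen et al. (2021). Dai et al. (2026) point out that sharing the encoder between context and target can make the SVD solution unattainable. You et al. (2026) study an exchange between dimension and predictability for a shared encoder. Klindt et al. (2026) prove identifiability under Gaussian regularization, and Kang et al. (2026) show that isotropy can harm planning. For linear latent dynamics, Das et al. (2026) bound the approximation error by curvature, and Abuduweili et al. (2026) study scaling laws for neural Koopman models. We know of no earlier matching upper and lower bounds on the JEPA risk in terms of dimension, gain and number of actions.

**Predictive representations.** Describing a state by its futures is the idea of predictive state representations (Littman et al., 2001). Discounting those futures underlies bisimulation metrics (Ferns et al., 2004). Our affine construction is a truncated form of the shift models of Rota (1960) and Popescu (1989), and our nonlinear one uses random codes in the manner of Johnson and Lindenstrauss (1984). Asadi et al. (2018) and Gelada et al. (2019) bound the consequences of a small prediction error in a Lipschitz model. We determine how small that error can be.

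**Random permutations.** Lemma A.1 is a finite version of the entropy inequalities of Bowen (2010) and Backhausz and Szegedy (2018), proved by their counting method; see also Csóka et al. (2020). The affine lower bound uses the strong convergence theorem of Bordenave and Collins (2019), together with free-group projections of the kind used by Powers (1975). Our contribution is to turn these tools into sharp bounds on approximate latent dynamics.

## 3 Mathematical Formulations

Logarithms are natural unless a base is shown. We fix $r\ge2$ and $L>0$, and take $k\ge2$. The letters $c,C$ denote positive constants that depend only on $r$ and $L$ and may change between occurrences.

### 3.1 Pretraining

**Worlds.** A *world* consists of a finite set $\mathcal X$, a distribution $\mathrm P_X$ on it, and a map $\tau_a:\mathcal X\to\mathcal X$ for each action in a set $\mathcal A$ of size $r$. It is *reversible* if every $\tau_a$ is a bijection. The *random world* on $N$ states has uniform $\mathrm P_X$ and independent uniformly random permutations $\tau_a$. There, $\bar M(a)$ is the permutation matrix of $\tau_a$.

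For a word $\omega$ of actions, $\tau_\omega$ applies its letters from left to right. We write $\Omega_j$ for the set of words of length at most $j$, including the empty word. Thus $|\Omega_j|\le2r^j$.

**JEPA risk.** A *model* is an encoder $f:\mathcal X\to\mathbb R^k$ and a predictor $g:\mathbb R^k\times\mathcal A\to\mathbb R^k$. As in the factorization theorem of Cui et al., we require $\|f(x)\|=\|g(f(x),a)\|=1$ for all $x,a$. With $a$ uniform and $x,x'\sim\mathrm P_X$, all independent, the risk is

$$
\mathcal R(f,g)=\underbrace{\mathbb E\,\|g(f(x),a)-f(\tau_ax)\|^2}_{\text{prediction error }\mathcal P}+\underbrace{\mathbb E\,\langle g(f(x),a),f(\tau_ax')\rangle^2}_{\text{uniformity term }\mathcal U}.
$$

The constant model has risk $1$. Let $\chi=\mathrm P(\tau_ax=\tau_ax')$, which is $1/N$ in the random world. Every model has $\mathcal R\ge\chi$, because $2-2s+s^2\ge1$ for all real $s$.

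**Effective rank.** Define

$$
k_{\rm eff}=\big(\mathbb E\langle f(x),f(x')\rangle^2\big)^{-1}=\|\mathbb E f(x)f(x)^\top\|_F^{-2}.
$$

In a reversible world with uniform $\mathrm P_X$,

$$
1/k\le1/k_{\rm eff}\le2\mathcal R(f,g).\tag{1}
$$

The first inequality holds because $\mathbb Eff^\top$ has trace one. For the second, write $f(\tau_ax)$ as prediction plus error in $\langle f(\tau_ax),f(\tau_ax')\rangle$.

### 3.2 Action Planning and Evaluation

Given a start $x_0$ and a goal $x_g$, the planner iterates $g$ from $f(x_0)$ along each $\omega\in\mathcal A^T$. It returns the word $\hat\omega$ whose final latent is closest to $f(x_g)$, breaking ties in a fixed order. For a given law of $(x_0,x_g)$, its regret is

$$
\mathcal E_T=\mathbb E\Big[\max_{\omega\in\mathcal A^T}\mathbf 1\{\tau_\omega x_0=x_g\}-\mathbf 1\{\tau_{\hat\omega}x_0=x_g\}\Big].
$$

### 3.3 Bounded-Gain Optima

A model is *$L$-Lipschitz* if each $g(\cdot,a)$ is $L$-Lipschitz in the Euclidean norm. It is *$L$-affine* if $g(z,a)=W_az+b_a$ with $\|W_a\|_{\rm op}\le L$. Let $\mathcal R^*_{\rm Lip}(k)$ and $\mathcal R^*_{\rm aff}(k)$ be the infima of the risk over these two classes. The encoder is unrestricted, so lower bounds on these infima hold for every encoder architecture and every amount of data.

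## 4 Approximation Error Bounds

Put $\theta=2\log L/\log r$ and define two rates by the following table. All proofs are in the appendix.

| Gain | $\rho_{\rm Lip}(k)$ | $\rho_{\rm aff}(k)$ |
|---|---|---|
| $L<1$ | $1$ | $1$ |
| $L=1$ | $(\log k)^{-2}$ | $1$ |
| $1<L<\sqrt r$ | $(\log k/k)^\theta$ | $1$ |
| $L=\sqrt r$ | $\log k/k$ | $(\log k)^{-2}$ |
| $L>\sqrt r$ | $1/k$ | $k^{-(1-1/\theta)}$ |

### 4.1 Error Analysis for Lipschitz Predictors

**Theorem 4.1 (Approximation Error for Lipschitz Predictors).**

(a) *Every world satisfies $\mathcal R^*_{\rm Lip}(k)\le C(\rho_{\rm Lip}(k)+\chi)$.*

(b) *If $\log N\ge Ck\log k$, then with probability at least $1-e^{-N/2}$ the random world satisfies $\mathcal R^*_{\rm Lip}(k)\ge c\,\rho_{\rm Lip}(k)$.*

Any gain above one therefore gives polynomial decay in $k$, down to the unavoidable $\chi$, however complicated the dynamics are. The floor of order $1/k$ in (1) is attainable in all large worlds exactly when $L>\sqrt r$.

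For $L>1$, the condition on $N$ is needed up to the factor $\log k$. If $k\ge C\log N$, a random code makes all states nearly equidistant. An exact $L$-Lipschitz predictor then exists by Kirszbraun's theorem.

### 4.2 Error Analysis for Affine Predictors

**Theorem 4.2 (Approximation Error for Affine Predictors).**

(a) *Every reversible world satisfies $\mathcal R^*_{\rm aff}(k)\le C(\rho_{\rm aff}(k)+\chi)$.*

(b) *For each fixed $k$, with probability tending to one as $N\to\infty$, the random world satisfies $\mathcal R^*_{\rm aff}(k)\ge c\,\rho_{\rm aff}(k)$. The constant $c$ does not depend on $k$.*

Restricting to affine predictors moves the critical gain from $1$ to $\sqrt r$. A nonlinear predictor can use a code in which a change to any one future moves a whole block of the latent. An affine predictor has to divide the squared norm of that block among $r$ branches.

### 4.3 Prediction Error and Effective Rank Trade-off

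Theorem 4.2(b) follows from a more precise statement.

**Theorem 4.3 (Prediction–Rank Trade-off).** *Fix $k$ and a real number $m$ with $16\le m\le k$, and let $J=\lceil\log_r(256k/m)\rceil$. With probability tending to one as $N\to\infty$, every $L$-affine model of the random world with $k_{\rm eff}\ge m$ satisfies*

$$
\sqrt{\mathcal P}\ \ge\ \Big(9\sum_{t=0}^{J-1}(L/\sqrt r)^t\Big)^{-1}.
$$

*In particular, $\mathcal P\ge c\,(m/k)^{\theta-1}$ when $L>\sqrt r$.*

Taking $m=k$ shows that an isotropic encoder, one with $\mathbb Eff^\top=I/k$, has prediction error at least $c$ in every fixed dimension $k\ge16$.

Now let $L>\sqrt r$, and consider an $L$-affine model whose risk is within a constant factor of the optimum. Inequality (1) bounds its effective rank from below. Theorem 4.3, with $m$ a large multiple of $k^{1-1/\theta}$, bounds it from above. Together they give

$$
k_{\rm eff}=\Theta(k^{1-1/\theta}).
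$$

A vanishing ratio $k_{\rm eff}/k$ is usually read as dimensional collapse. Here it is necessary for near-optimality, even though the objective penalizes it.

### 4.4 Error Bounds for Action Planning

**Theorem 4.4 (Planning Horizon).**

(a) *Let $L>1$ and $1\le T\le\log_r(k/\log k)-C$. For every world and every law of $(x_0,x_g)$, some $L$-Lipschitz model has*

$$
\mathcal R\le C(\rho_{\rm Lip}(k)+\chi)\qquad\text{and}\qquad\mathcal E_T\le4/k.
$$

*Each coordinate of its encoder takes at most two values.*

(b) *For every $T\ge1$ there are a world and a law of $(x_0,x_g)$ such that every model whose encoder takes at most $2^K$ values has*

$$
\mathcal E_T\ge1-\frac{Kr^{-T}+2}{T\log_2r}.
$$

With $K=k$, part (b) gives regret at least $1/2$ once $T\ge\log_r(k/\log k)+C$. The horizon in part (a) is thus optimal for $k$-bit encoders up to an additive constant. Part (a) asserts that a good model exists. It does not say that every risk minimizer plans well.

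## 5 Validation Examples

We report no experiments. Two direct calculations show that the lower bounds come from the interaction between actions.

**The same singular values with a different risk.** Let $\mathcal X=\mathbb Z_N$ with uniform $\mathrm P_X$, let $k$ divide $N$, and let $\tau_ax=x+s_a$ for arbitrary shifts $s_a$. Encode $x\bmod k$ as a standard basis vector and predict by cyclic shifts. This model is $1$-affine and has risk exactly $1/k$. The random world has the same singular values for every action, yet all its $1$-affine models have risk at least $c$.

**One action at a time.** Fix one action $a$ in the random world. Number the states along each cycle of $\tau_a$ consecutively modulo $k$, and use basis vectors and a cyclic shift as above. The prediction fails on at most one transition per cycle, and the expected number of cycles is at most $1+\log N$. The risk for this action therefore tends to $1/k$ in probability. Each action has an excellent encoder of its own, while for $1$-affine predictors no good encoder serves even two of them.

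## 6 Conclusion

With a shared encoder, the worst-case approximation error of a JEPA world model is governed by the ratio $\log L/\log r$. We found its order for Lipschitz and affine predictors, including both critical cases, and derived consequences for effective rank and planning. The results concern deterministic dynamics and finitely many actions, and structured worlds can be much easier. Stochastic dynamics, and an explicit bound on $N$ in Theorem 4.2(b), remain open.

## References

- Abuduweili, Pang, Li, Liu (2026). Scaling law of neural Koopman operators. arXiv:2602.19943.
- Asadi, Misra, Littman (2018). Lipschitz continuity in model-based reinforcement learning. ICML.
- Backhausz, Szegedy (2018). On large girth regular graphs and random processes on trees. arXiv:1406.4420.
- Bordenave, Collins (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. Ann. of Math. 190.
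- Bowen (2010). The ergodic theory of free group actions: entropy and the f-invariant. Groups Geom. Dyn. 4.
- Cover, Thomas (2006). *Elements of Information Theory*, 2nd ed.
- Csóka, Harangi, Virág (2020). Entropy and expansion. arXiv:1811.09560.
- Cui, Zhang, Wen, Cheng, Wang (2026). A generalization theory for JEPA-based world models. arXiv:2606.27014.
- Dai, Li, Schuurmans (2026). Spectral ghost in representation learning. arXiv:2601.20154.
- Das, Lee, Kaski (2026). Designing JEPAs for control. arXiv:2612.31136.
- Ferns, Panangaden, Precup (2004). Metrics for finite Markov decision processes. UAI.
- Gelada, Kumar, Buckman, Nachum, Bellemare (2019). DeepMDP. ICML.
- HaoChen, Wei, Gaidon, Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS.
- Johnson, Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26.
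- Kang, Oh, Kim, Lee (2026). Anisotropic representations improve planning in JEPA world models. arXiv:2609.37441.
- Klindt, LeCun, Balestriero (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Littman, Sutton, Singh (2001). Predictive representations of state. NIPS.
- Paulsen (2002). *Completely Bounded Maps and Operator Algebras*.
- Popescu (1989). Models for infinite sequences of noncommuting operators. Acta Sci. Math. (Szeged) 53.
- Powers (1975). Simplicity of the C\*-algebra associated with the free group on two generators. Duke Math. J. 42.
- Rota (1960). On models for linear operators. Comm. Pure Appl. Math. 13.
- You et al. (2026). A control theory of predictability in latent world models. arXiv:2607.10362.

## A Appendix

### A.1 Auxiliary Results

Let $\mathbb F$ be the free group on $\mathcal A$, let $\lambda$ be its left regular representation on $\ell^2(\mathbb F)$, and let $C^*_\lambda$ be the C\*-algebra that $\lambda$ generates. Besides standard entropy inequalities (Cover and Thomas, 2006), we use three published results.

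- **Kirszbraun's theorem.** An $L$-Lipschitz map from a subset of one Euclidean space to another Euclidean space extends to an $L$-Lipschitz map on the whole space.
- **Strong convergence** (Bordenave and Collins, 2019, Theorem 3). Let $U_a$ be independent uniform $N\times N$ permutation matrices, restricted to the vectors of mean zero. For each noncommutative polynomial $p$ in the generators and their inverses, $\|p(U)\|\to\|p(\lambda)\|$ in probability.
- **The Arveson and Stinespring theorems** (Paulsen, 2002). Let $\Phi$ be a completely positive map from a unital C\*-subalgebra of $B(\ell^2(\mathbb F))$ to the $k\times k$ matrices. Then $\Phi(X)=F^*\pi(X)F$ for some unital $*$-representation $\pi$ of all of $B(\ell^2(\mathbb F))$ on a Hilbert space $\mathcal H$ and some linear $F:\mathbb C^k\to\mathcal H$.

For a function $\zeta$ on the random world, $H(\zeta)$ denotes the entropy of $\zeta(x)$ for uniform $x$.

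**Lemma A.1.** *With probability at least $1-(N+1)^{q^{r+1}+qr}e^{-N}$, every function $\zeta$ on the random world with at most $q$ values satisfies*

$$
H\big(\zeta,(\zeta\circ\tau_a)_{a\in\mathcal A}\big)\ge rH(\zeta)-1.\tag{2}
$$

*Proof.* We may take the values in $[q]$. Fix an empirical distribution $\nu$ on $[q]^{r+1}$ whose marginals all equal some $p$. At most $e^{NH(\nu)}$ tuples of functions $(\zeta,(\zeta_a)_a)$ have empirical distribution $\nu$.

For each such tuple, the functions $\zeta\circ\tau_a$ are independent and uniform among the functions with empirical distribution $p$. There are at least $(N+1)^{-q}e^{NH(p)}$ of those. Hence $\nu$ is realized by some $(\zeta,(\zeta\circ\tau_a)_a)$ with probability at most $(N+1)^{qr}e^{N(H(\nu)-rH(p))}$. Sum over the at most $(N+1)^{q^{r+1}}$ choices of $\nu$ with $H(\nu)<rH(p)-1$. ∎

In the next lemma, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product.

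**Lemma A.2.** *Let $\pi$ be a unital $*$-representation of $B(\ell^2(\mathbb F))$ on $\mathcal H$, and put $U_a=\pi(\lambda(a))$. Suppose that $F:\mathbb C^k\to\mathcal H$ and $k\times k$ matrices $B_a$ satisfy*

$$
\tfrac34\le\|F\|_2^2\le1,\quad\|F^*F\|_2^2\le\tfrac1m,\quad\|B_a\|_{\rm op}\le L,\quad\tfrac1r\sum_a\|U_aF-FB_a\|_2^2\le\varepsilon^2.\tag{3}
$$

*If $J\ge1$ and $r^J\ge256k/m$, then $\varepsilon\sum_{t=0}^{J-1}(L/\sqrt r)^t\ge1/8$.*

*Proof.* For a nonempty reduced word $\gamma$, let $Q_\gamma$ be the image under $\pi$ of the projection onto the span of the reduced words that begin with $\gamma$. Distinct words of equal length give projections with orthogonal ranges.

For $\omega=a_1\cdots a_J\in\mathcal A^J$, put $U_\omega=U_{a_1}\cdots U_{a_J}$, and define $B_\omega$ likewise. The reduced form of $\omega\gamma$ begins with $\omega$ exactly when $\gamma$ does not begin with $a_J^{-1}$. Hence

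$$
U_\omega^*Q_\omega U_\omega=I-Q_{a_J^{-1}}.\tag{4}
$$

Let $Z_\omega=Q_\omega U_\omega F$, and let $\Pi$ be the projection onto the range of $F$. With $\omega$ uniform in $\mathcal A^J$, we bound

$$
S=\mathbb E_\omega\operatorname{Re}\langle(I-\Pi)Z_\omega,\;U_\omega F\rangle
$$

from both sides.

*Lower bound.* By (4) and $\sum_aQ_{a^{-1}}\le I$,

$$
\mathbb E_\omega\langle Z_\omega,U_\omega F\rangle\ge(1-1/r)\|F\|_2^2\ge3/8.
$$

The operators $Z_\omega Z_\omega^*$ are supported on mutually orthogonal subspaces, and each has Hilbert–Schmidt norm at most $\|F^*F\|_2$. Since $\|\Pi\|_2\le\sqrt k$,

$$
\sum_\omega\|\Pi Z_\omega\|_2^2=\Big\langle\Pi,\sum_\omega Z_\omega Z_\omega^*\Big\rangle\le\sqrt{kr^J/m}.
$$

By Cauchy–Schwarz, $\mathbb E_\omega|\langle\Pi Z_\omega,U_\omega F\rangle|\le(k/(mr^J))^{1/4}\le1/4$. Therefore $S\ge1/8$.

*Upper bound.* Put $E_a=U_aF-FB_a$. Telescoping gives

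$$
U_\omega F=FB_\omega+\sum_{\omega=pas}U_pE_aB_s,
$$

where the sum is over the $J$ splittings of $\omega$ into a prefix $p$, a letter $a$ and a suffix $s$. The term $FB_\omega$ contributes nothing to $S$, because $(I-\Pi)F=0$.

Fix $t\in\{0,\dots,J-1\}$, a prefix $p\in\mathcal A^{J-1-t}$ and a letter $a$. Then

$$
\Big|\sum_{s\in\mathcal A^t}\langle(I-\Pi)Z_{pas},U_pE_aB_s\rangle\Big|\le\Big\|\sum_{s\in\mathcal A^t}Z_{pas}B_s^*\Big\|_2\|E_a\|_2\le r^{t/2}L^t\|E_a\|_2.
$$

The last step holds because the $r^t$ summands have orthogonal ranges and norms at most $L^t$. Sum over $p$ and $a$, use $\sum_a\|E_a\|_2\le r\varepsilon$, and divide by $r^J$. The suffixes of length $t$ contribute at most $\varepsilon(L/\sqrt r)^t$ to $S$. Summing over $t$ proves the lemma. ∎

Both critical constructions below use the *tent weights*

$$
\alpha_j=\min(j+1,\,J+1-j)/\Lambda,\qquad0\le j\le J,\tag{5}
$$

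where $\Lambda$ is chosen so that $\sum_j\alpha_j^2=1$. They satisfy $\Lambda^2\ge cJ^3$, $\alpha_0=\alpha_J=1/\Lambda$ and $|\alpha_j-\alpha_{j+1}|\le1/\Lambda$.

### A.2 Proofs

**Proof of Theorem 4.1(a).** The constant model covers $L<1$, and also bounded $k$. So let $L\ge1$ and

$$
J=\big\lfloor\log_r\big(k/(C_0\log k)\big)\big\rfloor\ge1,
$$

where $C_0\ge2$ is a large constant.

*Step 1: views of the future.* Draw a uniformly random function $h:\mathcal X\to[k^2]$, and define

$$
v_j(x)=(h(\tau_\omega x))_{\omega\in\Omega_j},\qquad\Sigma_j=[k^2]^{\Omega_j}\cup\{*\}.
$$

Here $*$ is a blank symbol, and $\log|\Sigma_j|\le5r^j\log k$. Define $s_a:\Sigma_{j+1}\to\Sigma_j$ by $(s_av)_\omega=v_{a\omega}$ and $s_a(*)=*$. Then $s_av_{j+1}(x)=v_j(\tau_ax)$.

*Step 2: weights.* Put

$$
\delta_j=\tfrac12r^{-(J-j)/4}\quad(j\le J),\qquad\gamma_j=\sqrt{\frac{1-\delta_{j+1}}{1+\delta_j}}\quad(j<J).
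$$

Since $\delta_j\le1/2$ and $\sum_j\delta_j\le C$, we have $\prod_j\gamma_j\ge c$. Given positive weights with $\sum_{j\le J}\alpha_j^2=1$, define

$$
\hat\alpha_j=L\gamma_j\alpha_{j+1}\quad(j<J),\qquad\hat\alpha_J=\Big(1-\sum_{j<J}\hat\alpha_j^2\Big)^{1/2},
$$

$$
\Delta=\sum_{j<J}(\alpha_j-\hat\alpha_j)^2+(\alpha_J+\hat\alpha_J)^2.
$$

If $L>1$, choose the weights so that $\alpha_j=L\gamma_j\alpha_{j+1}$. Then $\hat\alpha=\alpha$, and

$$
\Delta=4\alpha_J^2\le CL^{-2J}\le C(\log k/k)^\theta.
$$

If $L=1$, use (5). From $1-\gamma_j^2\le2\delta_{j+1}$ and $\alpha_{j+1}\le(J-j)/\Lambda$ we get

$$
\hat\alpha_J^2=\alpha_0^2+\sum_{j<J}(1-\gamma_j^2)\alpha_{j+1}^2\le C/\Lambda^2.
$$

Also $(\alpha_j-\hat\alpha_j)^2\le2/\Lambda^2+2(1-\gamma_j^2)\alpha_{j+1}^2$. Hence $\Delta\le CJ/\Lambda^2\le C/\log^2k$.

*Step 3: the encoder.* Let $d_j=\lceil\alpha_j^2k/2+40r^j\delta_j^{-2}\log k\rceil$. For large $C_0$,

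$$
\sum_{j\le J}d_j\le k/2+Cr^J\log k\le k.
$$

For all $j\le J$ and $v\in\Sigma_j$, draw independent uniform codewords $\phi_j(v)\in\{\pm d_j^{-1/2}\}^{d_j}$. Call the codes *good* if $|\langle\phi_j(v),\phi_j(v')\rangle|\le\delta_j$ for all $j$ and all $v\ne v'$. By Hoeffding's inequality, they fail to be good with probability at most

$$
\sum_j|\Sigma_j|^2e^{-d_j\delta_j^2/2}\le\sum_jk^{-10r^j}<1/4.
$$

Define two unit vectors, padded with zeros to dimension $k$:

$$
f(x)=\big(\alpha_j\phi_j(v_j(x))\big)_{j\le J},\qquad\hat f(x)=\Big(\big(\hat\alpha_j\phi_j(v_j(x))\big)_{j<J},\ \hat\alpha_J\phi_J(*)\Big).
$$

They satisfy $\|\hat f(x)-f(x)\|^2\le\Delta$.

*Step 4: the predictor.* Suppose the codes are good. For $j<J$, consider the map

$$
\alpha_{j+1}\phi_{j+1}(v)\mapsto\hat\alpha_j\phi_j(s_av),\qquad v\in\Sigma_{j+1}.
$$

Distinct symbols give inputs at squared distance at least $2\alpha_{j+1}^2(1-\delta_{j+1})$. Their outputs are at squared distance at most

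$$
2\hat\alpha_j^2(1+\delta_j)=2L^2\alpha_{j+1}^2(1-\delta_{j+1}).
$$

By Kirszbraun's theorem, the map has an $L$-Lipschitz extension $G_{j,a}$. For $z$ with blocks $z_0,\dots,z_J$, set

$$
g(z,a)=\big((G_{j,a}(z_{j+1}))_{j<J},\ \hat\alpha_J\phi_J(*)\big).
$$

Each input block is used at most once, so $g(\cdot,a)$ is $L$-Lipschitz. Moreover $g(f(x),a)=\hat f(\tau_ax)$. This is a unit vector, and $\mathcal P\le\Delta$.

*Step 5: uniformity.* If $h(y)\ne h(y')$, then $\hat f(y)$ and $f(y')$ use different codewords in every block. Averaging over all codes, good or not,

$$
\mathbb E_\phi\langle\hat f(y),f(y')\rangle^2=\sum_j\hat\alpha_j^2\alpha_j^2/d_j\le2/k.
$$

So the quantity $\mathbb E_{x,x',a}\langle\hat f(\tau_ax),f(\tau_ax')\rangle^2$ has mean at most $\chi+k^{-2}+2/k$ over $(h,\phi)$. By Markov's inequality, it exceeds $4(\chi+3/k)$ with probability at most $1/4$.

With probability greater than $1/2$, we therefore obtain a model with $\mathcal R\le\Delta+12/k+4\chi$. In every case this is at most $C(\rho_{\rm Lip}(k)+\chi)$. ∎

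**Proof of Theorem 4.1(b).** Let $\tilde\rho$ equal $1$, $(\log k)^{-2}$ or $(\log k/k)^\theta$ according as $L<1$, $L=1$ or $L>1$. Inequality (1) already gives $\mathcal R\ge1/(2k)$. It therefore suffices to rule out $\mathcal R\le\varepsilon^2$, where $\varepsilon^2=\eta\tilde\rho$ and $\eta>0$ is a small constant.

*Step 1: parameters.* Put $n=\lfloor\log_{3/2}(1/(8\varepsilon^2))\rfloor$, and let $J\ge0$ be the least integer with

$$
r^Jn>5(7+L)k.\tag{6}
$$

For small $\eta$ we have $n\ge25$, and so $J\le C\log k$. If $L>1$, then $\log k\le\sqrt k$ also gives $n\ge\theta\log k$, and so $r^J\le Ck/\log k$. In all three cases $\sum_{t\le J}L^t\le C\tilde\rho^{-1/2}$, with $C$ independent of $\eta$. Fix $\eta$ so small that

$$
\varepsilon\sum_{t=0}^JL^t\le1/100.\tag{7}
$$

Let $q$ be the ceiling of $\max\{(2\sqrt k/\varepsilon+3)^k,\ 2^{10(7+L)k}\}$, so that $\log q\le Ck\log k$. By the hypothesis on $N$, the event in Lemma A.1 has probability at least $1-e^{-N/2}$. Work on that event, and suppose that an $L$-Lipschitz model has $\mathcal R\le\varepsilon^2$.

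*Step 2: the rounded latent has entropy $O(k)$.* Let $[z]$ be a nearest point to $z$ in $(\varepsilon/\sqrt k)\mathbb Z^k$, so that $\|[z]-z\|\le\varepsilon/2$. The function $\beta(x)=[f(x)]$ takes at most $q$ values. Define integer vectors

$$
D_a(x)=\frac{\sqrt k}{\varepsilon}\Big(\beta(\tau_ax)-[g(\beta(x),a)]\Big).
$$

The difference in parentheses has norm at most $\varepsilon+L\varepsilon/2+\|f(\tau_ax)-g(f(x),a)\|$. Hence $\mathbb E_{x,a}\|D_a(x)\|_1\le(2+L/2)k$.

Comparison with the distribution on $\mathbb Z^k$ proportional to $e^{-\|d\|_1}$ gives $H(D_a)\le\mathbb E_x\|D_a(x)\|_1+k$, because $\sum_{i\in\mathbb Z}e^{-|i|}<e$. Since $\beta$ and $D_a$ determine $\beta\circ\tau_a$, inequality (2) yields

$$
(r-1)H(\beta)\le1+\sum_aH(D_a)\le1+r(3+L/2)k.
$$

Consequently

$$
H(\beta)\le(7+L)k.\tag{8}
$$

*Step 3: the futures have large entropy.* Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_n$, and let $\zeta(x)$ be the string of bits $\mathbf 1\{\langle\xi_i,f(x)\rangle\ge0\}$. Two nonzero vectors at angle $\varphi$ receive different $i$-th bits with probability $\varphi/\pi$. By (1) and Markov's inequality,

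$$
\mathbb E_\xi\,\mathrm P(\zeta(x)=\zeta(x'))\le(2/3)^n+\mathrm P\big(\langle f(x),f(x')\rangle>\tfrac12\big)\le(2/3)^n+8\varepsilon^2\le2(2/3)^n.
$$

Entropy is at least minus the logarithm of the collision probability. Jensen's inequality therefore gives $\mathbb E_\xi H(\zeta)\ge0.4n-1$.

Let $\zeta^{(j)}=(\zeta\circ\tau_\omega)_{\omega\in\Omega_j}$. For $j<J$, the minimality of $J$ shows that $\zeta^{(j)}$ takes at most $2^{2r^jn}\le q$ values. Applying (2) to it gives $H(\zeta^{(j+1)})-1\ge r(H(\zeta^{(j)})-1)$. Thus

$$
\mathbb E_\xi H(\zeta^{(J)})\ge r^J(0.4n-2).\tag{9}
$$

*Step 4: the rounded latent predicts the futures.* Define rollouts by $z_\emptyset=\beta(x)$ and $z_{\omega a}=g(z_\omega,a)$. Let $e_j^2$ be the mean of $\|z_\omega-f(\tau_\omega x)\|^2$ over uniform $x$ and $\omega\in\mathcal A^j$. Since $\tau_\omega x$ is uniform, Minkowski's inequality gives $e_{j+1}\le Le_j+\varepsilon$. Also $e_0\le\varepsilon$. By (7), $e_j\le1/100$ for all $j\le J$.

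A Gaussian hyperplane separates a unit vector $y$ from a vector $z$ with probability at most $\|z-y\|$. Indeed, if this distance is below one, their angle is at most $\arcsin\|z-y\|$.

The bits $\mathbf 1\{\langle\xi_i,z_\omega\rangle\ge0\}$ therefore predict the bits of $\zeta^{(J)}(x)$ with error rate at most $1/100$, averaged over $x,\xi,\omega,i$. For fixed $\xi$, they are functions of $\beta(x)$. Apply Fano's inequality to each bit and use concavity of the binary entropy $h_2$:

$$
\mathbb E_\xi H(\zeta^{(J)}\mid\beta)\le2r^Jn\,h_2(0.01)\le0.12\,r^Jn.
$$

Together with (9) and $n\ge25$, this gives $H(\beta)\ge r^J(0.28n-2)\ge r^Jn/5$. That contradicts (6) and (8). ∎

**Proof of Theorem 4.2(a).** Put $\ell=L/\sqrt r=r^{(\theta-1)/2}$. The constant model covers $\ell<1$, and also bounded $k$. Let $\theta'=\theta$ if $\ell>1$ and $\theta'=2$ if $\ell=1$, and set

$$
J=\lfloor(\log_rk)/\theta'\rfloor,\qquad m=\lfloor(k-1)/(2r^J)\rfloor.
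$$

For large $k$ we have $J\ge1$ and $m\ge k^{1-1/\theta'}/4$.

If $\ell>1$, take weights $\alpha_j\propto\ell^{-j}$ with $\sum_{j\le J}\alpha_j^2=1$. If $\ell=1$, take (5). Put $\hat\alpha_j=\ell\alpha_{j+1}$ for $j<J$, and $\hat\alpha_J=(1-\sum_{j<J}\hat\alpha_j^2)^{1/2}$. This last number equals $\alpha_J$ in both cases.

Draw independent uniform vectors $\psi(x)\in\{\pm m^{-1/2}\}^m$. The encoder has one block for each word:

$$
f(x)_\omega=\alpha_{|\omega|}\,r^{-|\omega|/2}\,\psi(\tau_\omega x),\qquad\omega\in\Omega_J.
$$

It is a unit vector and uses at most $k-1$ coordinates. Let $e$ be an unused coordinate vector. Define $(W_az)_\omega=Lz_{a\omega}$ for $|\omega|<J$, with all other coordinates zero, and let $b_a=\hat\alpha_Je$. Then $\|W_a\|_{\rm op}=L$.

For $|\omega|=j<J$, block $\omega$ of $g(f(x),a)$ equals $\hat\alpha_jr^{-j/2}\psi(\tau_\omega(\tau_ax))$. So the prediction is a unit vector, and

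$$
\mathcal P=\sum_{j<J}(\alpha_j-\hat\alpha_j)^2+2\alpha_J^2.
$$

If $\ell>1$, this is at most $2\ell^{-2J}\le Ck^{-(1-1/\theta)}$. If $\ell=1$, it is at most $(J+2)/\Lambda^2\le C/\log^2k$.

For $x\ne x'$, the inner product $\langle g(f(x),a),f(\tau_ax')\rangle$ is a combination of the numbers $\langle\psi(\tau_{a\omega}x),\psi(\tau_{a\omega}x')\rangle$. The coefficients are nonnegative and sum to $\sum_{j<J}\hat\alpha_j\alpha_j\le1$. By reversibility, each of these numbers involves two distinct states, so it has second moment $1/m$. Hence $\mathbb E_\psi\,\mathcal U\le\chi+1/m$, and some choice of $\psi$ gives the claimed bound. ∎

**Proof of Theorem 4.3.** Let $\varepsilon$ be the claimed lower bound on $\sqrt{\mathcal P}$. Call an $L$-affine model *exceptional* if $k_{\rm eff}\ge m$ and $\mathcal P\le\varepsilon^2$.

*Step 1: centering.* Given an exceptional model, let $\mu=\mathbb Ef$. Let $F$ map the $i$-th basis vector of $\mathbb C^k$ to the mean-zero function $f_i-\mu_i\in L^2(\mathrm P_X)$. Then $F^*F$ is the covariance of $f$, and

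$$
1/m\ge\|F^*F+\mu\mu^\top\|_2^2\ge\|F^*F\|_2^2+\|\mu\|^4.
$$

In particular $\|F\|_2^2=1-\|\mu\|^2\in[3/4,1]$.

Put $U_a\varphi=\varphi\circ\tau_a$ and $B_a=W_a^\top$. The columns of $U_aF-FB_a$ are the centered coordinates of $f(\tau_ax)-g(f(x),a)$. Centering does not increase a second moment, so all the inequalities in (3) hold.

*Step 2: a limit.* Suppose the theorem fails. Then exceptional models exist with probability bounded away from zero for infinitely many $N$.

Enumerate the polynomials with coefficients in $\mathbb Q+i\mathbb Q$ as $p_1,p_2,\dots$. By strong convergence, for each $n$ we can choose a world that has an exceptional model and satisfies

$$
\|p_i(U^{(n)})\|\le\|p_i(\lambda)\|+1/n\qquad(i\le n).
$$

Approximating coefficients gives $\limsup_n\|p(U^{(n)})\|\le\|p(\lambda)\|$ for every polynomial $p$.

Let $F_n$ and $B_a^{(n)}$ be given by Step 1. Pass to a subsequence along which each $B_a^{(n)}$ converges to some $B_a$, and the $k\times k$ matrix $F_n^*U_\gamma^{(n)}F_n$ converges for each $\gamma\in\mathbb F$. Define

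$$
\Phi(p(\lambda))=\lim_nF_n^*\,p(U^{(n)})\,F_n.
$$

The norm bound shows that $\Phi$ is well defined and contractive, so it extends to $C^*_\lambda$.

This extension is completely positive. If $X$ is a matrix of polynomials, then $\Phi$ applied entrywise to $X^*X$ is a limit of positive semidefinite matrices. Such elements $X^*X$ are dense among the positive matrices over $C^*_\lambda$.

*Step 3: contradiction.* Write $\Phi=F^*\pi(\cdot)F$ by the Arveson and Stinespring theorems, and put $U_a=\pi(\lambda(a))$. Every quantity in (3) is a continuous function of the matrices $F^*F$, $F^*U_aF$ and $B_a$. Hence (3) holds in the limit. Lemma A.2 now gives $1/9\ge1/8$, a contradiction.

Finally, if $\ell=L/\sqrt r>1$, then $\sum_{t<J}\ell^t\le C\ell^J\le C(k/m)^{(\theta-1)/2}$. This proves the last assertion. ∎

**Proof of Theorem 4.2(b).** Let $\varepsilon^2=\eta\rho_{\rm aff}(k)$ and $m=1/(2\varepsilon^2)$, with $\eta\le1$ small enough that $m\ge16$. By (1), a model with $\mathcal R\le\varepsilon^2$ has $k_{\rm eff}\ge m$. If $m>k$, no such model exists.

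Otherwise, on the event of Theorem 4.3, the existence of such a model implies

$$
1\le9\varepsilon\sum_{t<J}\ell^t,\qquad\ell=L/\sqrt r.
$$

The sum is at most $C$ if $\ell<1$, and at most $C\log k$ if $\ell=1$. If $\ell>1$, then $k/m\le2k^{1/\theta}$, so the sum is at most $Ck^{(\theta-1)/(2\theta)}$. In each case we obtain $1\le C\sqrt\eta$, with $C$ independent of $\eta$ and $k$. This is false for small $\eta$. ∎

**Proof of Theorem 4.4.** (a) Use the random construction from the proof of Theorem 4.1(a). The hypothesis ensures $T\le J$, and $L>1$ gives $\hat\alpha=\alpha$. Suppose the codes are good. By induction on $T$, block $j$ of the rollout along $\omega\in\mathcal A^T$ equals

$$
\alpha_j\phi_j(v_j(\tau_\omega x_0))\quad\text{if }j\le J-T,\qquad\alpha_j\phi_j(*)\quad\text{if }j>J-T.
$$

The blank blocks add the same amount to the planning cost of every word.

If the goal is unreachable in $T$ steps, the regret is zero. Otherwise some word has zero cost on the remaining blocks, so $\hat\omega$ does too. Since $\phi_0$ is injective, $h(\tau_{\hat\omega}x_0)=h(x_g)$. The planner can therefore fail only if some state $\tau_\omega x_0\ne x_g$ has the same value of $h$ as $x_g$.

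For fixed $(x_0,x_g)$, such a collision has probability at most $r^T/k^2\le1/k$ over $h$. By Markov's inequality, for at least three quarters of the choices of $h$, the pairs $(x_0,x_g)$ with a collision have probability at most $4/k$. The codes are good and the risk bound holds with probability greater than $1/2$. Some outcome therefore has all the required properties.

(b) For a large integer $S$, let the states be the arrays $x\in[S]^{\mathcal A^j}$ with $0\le j\le T$. Define $(\tau_ax)(\omega)=x(a\omega)$ when $j\ge1$, and let every action fix the states with $j=0$. Draw $x_0\in[S]^{\mathcal A^T}$ and $\omega^*\in\mathcal A^T$ uniformly and independently, and set $x_g=x_0(\omega^*)$. The goal is always reachable.

Measuring entropy in bits,

$$
\sum_{\omega\in\mathcal A^T}H(x_0(\omega)\mid f(x_0))\ge H(x_0\mid f(x_0))\ge r^T\log_2S-K.
$$

Since $\omega^*$ is independent of $x_0$,

$$
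I(\omega^*;f(x_0),x_g)\le\log_2S-H(x_g\mid f(x_0),\omega^*)\le Kr^{-T}.
$$

The word $\hat\omega$ is a function of $(f(x_0),x_g)$, so Fano's inequality gives

$$
\mathrm P(\hat\omega=\omega^*)\le\frac{Kr^{-T}+1}{T\log_2r}.
$$

A word other than $\omega^*$ reaches the goal with probability at most $r^T/S$. Taking $S\ge r^TT\log_2r$ completes the proof. ∎
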